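# One Feedback Vertex Set Can Cost Six Times the Travel: Tight Bounds for Rearranging Congruent Discs with Buffer Racks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies labeled tabletop rearrangement in which the number of grasps is minimized first and end-effector travel second. The pipeline of Han, Stiffler, Krontiris, Bekris and Yu selects one minimum feedback vertex set (FVS) of the dependency graph and optimizes travel for that set. In their experiments, the choice of set changed the travel by less than 5%. The worst case is determined here for congruent discs, closed tours, and buffers located at racks of unlimited capacity. In this setting, every minimum FVS is within a factor 6 of the best one, and the constant is tight. For a fixed number of racks, the factor 6 is attained in polynomial time from any given minimum FVS. Any smaller factor is NP-hard to attain, even with that set given and any fixed number of surplus grasps allowed. Breaking ties among minimum FVSs by a vertex weight lowers the worst-case factor to exactly 4. The loss is unbounded if objects can be arbitrarily elongated, or if single-object buffers can be placed arbitrarily.

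## I. Introduction

A robot that repacks a tray often finds the goal of one item covered by another. When these obstructions form cycles, some items must wait in a buffer, at the price of an extra grasp each. Han et al. [1] showed that the smallest sets of items that can be buffered are the minimum feedback vertex sets of a dependency graph. Their algorithm, ToroFVSSingle, computes one such set and then the shortest end-effector tour that buffers it.

The resulting plan has the fewest grasps, but another minimum FVS may allow a shorter tour. Han et al. found that enumerating all of these sets is expensive and changed the distance by less than 5% on random instances. They suggested that one set should therefore be nearly optimal [1, Sec. VI-C]. This paper asks what one set guarantees, and whether an efficient second stage can do better.

The setting has labeled objects, a tour that returns to its starting point, and *racks*, which are buffer locations that hold any number of objects. Start and goal poses may overlap in any pattern. For congruent discs, the results are as follows.

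1. ToroFVSSingle has worst-case travel ratio exactly 6 (Theorems IV.1 and V.1).
2. For a fixed number of racks, ratio 6 is achievable in polynomial time from any given minimum FVS. Unless P = NP, ratio 6 − ε is not. This holds even if the algorithm may change the set and spend any fixed number of surplus grasps (Theorems IV.2 and V.1).
3. If the first stage returns a minimum FVS of least total detour to the racks, the worst-case ratio is exactly 4 (Theorems V.1 and V.2).

For objects of aspect ratio α, the ratio in the first result becomes Θ(α). The lower-bound instances are large and highly structured, so they do not contradict the measurements in [1].

Section II reviews related work, and Section III fixes the model. Section IV presents the example and the hardness result. Section V gives the matching upper bound, and Section VI concludes.

## II. Contribution Relative to Prior Work

*Tabletop rearrangement with overhand grasps* (TORO) is formulated in [1], using a dependency graph from multi-robot planning [2]. That paper proves NP-hardness and gives no travel guarantee for ToroFVSSingle. Bereg and Dumitrescu [3] bound the number of moves needed for discs. Gao et al. [4] minimize the number of simultaneously occupied buffers. A recent preprint [5] rules out constant-factor approximation of directed FVS unless P = NP. These three works concern counts and do not involve travel. To the author's knowledge, no worst-case comparison of the travel of different minimum FVSs has been published.

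*Travel-optimal rearrangement* has been studied on lattices by Yu [6], with a gripper that can swap items. In the fully labeled case there, the dependencies form disjoint cycles. Without overlaps, TORO is a stacker crane problem, for which constant-factor approximations go back to Frederickson, Hecht and Kim [7]. Tours under arbitrary precedence constraints are much harder to approximate [8]. The upper bound here relies on the fact that each dependency joins two nearby poses.

*Several tools* are borrowed. Menger's theorem is applied to minimum FVSs by Reed, Robertson, Seymour and Thomas [9], and Lemma V.1 is an elementary argument of that kind. The tour construction extends tree doubling [10] so that it respects dependencies. The hardness proof uses Karp's graph of literal occurrences [11] and plants a known solution, in the spirit of Papadimitriou and Steiglitz [12]. Realizing a digraph by inserting auxiliary objects follows [1].

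## III. Problem Statement

### A. Objects and Plans

There are $n$ labeled objects, each of which must be moved. The grasp point of object $v$ is at $s_v\in\mathbb R^2$ in its start pose and at $g_v$ in its goal pose. Two poses *overlap* if their interiors meet. No two start poses overlap, and no two goal poses overlap.

Each footprint contains a disc of diameter 1 and lies in a disc of diameter $\alpha$, both centered at the grasp point. Congruent discs grasped at their centers are the case $\alpha=1$.

The end-effector carries one object at a time, above all others. A *plan* moves each object in one of two ways:

- A *direct* object is carried from its start to its goal in one action.
- A *buffered* object is *stored* in an external buffer and later *fetched* to its goal.

An object may be placed only where it overlaps no other object.

The *dependency graph* $D$ has an arc $u\to v$ if $u\ne v$ and the goal pose of $u$ overlaps the start pose of $v$. In that case $u$ *waits for* $v$, and $|g_u-s_v|\le\alpha$.

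**Observation III.1.** If $D$ has a path from $u$ to $v\neq u$ whose interior objects are direct, then $v$ leaves its start before the action that takes $u$ to its goal.

The buffered objects therefore meet every directed cycle, that is, they form an FVS. Conversely, every FVS is the buffered set of some plan [1].

### B. Optimization Criteria

Let $\tau$ be the size of a minimum FVS. A plan is *grasp-optimal* if it has $n+\tau$ actions. Its *travel* is the length of the closed polygonal path from the rest position $h$ through its successive pickups and releases.

Let $T(F)$ be the least travel of a plan with buffered set $F$, and put
$$T^*=\min\{T(F): F\text{ is a minimum FVS}\}.$$
With exact solvers, ToroFVSSingle returns a plan of travel $T(Y)$, where $Y$ is whichever minimum FVS its first stage finds.

**Problem 1 (TORO with a given FVS).** Given an instance and a minimum FVS $Y$, find a grasp-optimal plan whose travel is close to $T^*$. The plan need not buffer $Y$.

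The algorithm of Section V treats distances as exact real numbers.

### C. Object Buffer Locations

The buffers form a finite nonempty set of *racks*. A rack is a point, at distance at least 1 from every $s_v$ and $g_v$, at which any number of objects can be stored.

**Remark 1.** Racks model compact banks of single-object buffers. Suppose that each bank has at least $\tau$ buffers, all within distance $\rho$ of one of its members. Replacing each bank by a rack at that member moves $2\tau$ stops of a grasp-optimal plan by at most $\rho$ each. Its travel changes by at most $4\tau\rho$. For congruent discs and such banks, Theorem V.1 thus gives $T(Y)\le 6T^*+28\tau\rho$.

## IV. TORO with a Given FVS: Lower Bounds

The construction has many dependency chains running between two hubs. Under one minimum FVS the chains advance together, and the end-effector is almost always loaded. Under another they are released a few at a time. A chain then costs three times its length to execute, because its objects must be moved in reverse order. Returning for the next chain costs a fourth length. Shuttling the buffered objects costs two more per chain.

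### A. The Construction

Fix integers $r\ge0$ and $k>r+1$, and let $\varphi$ be a 3-CNF formula. The parameter $r$ is the number of surplus grasps allowed. For Theorem IV.1, it suffices to take $r=0$ and one satisfiable clause.

**The lock.** Take $r+1$ copies of $\varphi$ on disjoint variables, with $c$ clauses in total. The graph $G_0$ has a vertex for each of the $3c$ literal occurrences. Two vertices are adjacent if they share a clause or are complementary. The independence number of $G_0$ is the largest number of simultaneously satisfiable clauses. It is $c$ if $\varphi$ is satisfiable and at most $c-r-1$ otherwise.

Form $G$ by adding an independent set $I$ of $c$ vertices, each adjacent to all of $G_0$. Every independent set of $G$ lies in $I$ or in $G_0$. A minimum vertex cover of $G$ therefore has $3c$ vertices.

**The pattern.** Put $N=10k^3$ and $m=k(N+c)$. The digraph $H$ has the vertices of $G$, together with vertices $p_{t,j},q_{t,j},y_{t,j}$ for $1\le t\le m$ and $1\le j\le k$. Its arcs are the following, for all valid indices:

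- $p_{t,j}\to y_{t,j}\to q_{t,j}$;
- $q_{t,j}\to p_{t,j'}$ and $p_{t+1,j}\to q_{t,j'}$;
- $p_{1,j}\to y$ and $y\to q_{m,j}$, for every $y$-vertex $y$;
- both orientations of each edge of $G$, and of each pair consisting of a vertex of $I$ and a $y$-vertex.

**The objects.** Replace each vertex $v$ of $H$ by a directed path of objects, called its *gadget*. In order, the path consists of:

1. one *entry* for each arc into $v$;
2. one *core*;
3. $N$ *carriers*, if $v$ is a $p$- or $q$-vertex;
4. one *exit* for each arc out of $v$.

For each arc of $H$, add an arc from its exit to its entry. The result is the digraph $D$, on $n$ objects.

**The sites.** The two *hubs* are $A=(0,0)$ and $B=(1,0)$. *Lane* $j$ is the polygonal path from $A$ to $B$ through the sites $(i/N,\,j/k^2)$, $0<i<N$. It has $N$ edges and length at most $1+2/k$.

In path order, the carriers of $p_{t,j}$ cross the successive edges of lane $j$ from $A$ to $B$. Those of $q_{t,j}$ cross them from $B$ to $A$.

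Every other object is a *hub object*, with start and goal at the same hub. The entries and cores of $p$-gadgets and the exits of $q$-gadgets are at $A$. All remaining hub objects are at $B$. For every arc $u\to v$ of $D$, the goal of $u$ and the start of $v$ now have the same site.

**The discs.** Consider the graph on the $2n$ poses that joins the goal of $u$ to the start of $v$ for each arc $u\to v$. Its components are paths with at most four poses. Indeed, an arc between gadgets shares a pose only with the gadget arc leaving its tail and the gadget arc entering its head. Those two arcs share poses with no further arcs, and no two gadget arcs share a pose.

Put $\Gamma=72n^2$ and number the components $i=1,2,\dots$. If component $i$ has site $\sigma$, center its successive poses at
$$\Gamma\sigma+(4i+3a/4,\;0),\qquad a=0,1,\dots$$
The discs have diameter 1, so consecutive poses of a component overlap. No other poses at the same site overlap. Every pose is within $9n$ of its scaled site, and distinct scaled sites are at least $\Gamma/N\ge72n$ apart. The dependency graph is therefore exactly $D$.

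Place the rest position and a single rack at the origin, with site $A$. The *ideal length* of a plan is the length of the path through the unscaled sites of its stops. A plan has at most $4n$ stops, and moving one to its scaled site changes the travel by at most $18n$. Hence
$$\bigl|\,\text{travel}/\Gamma-\text{ideal length}\,\bigr|\le1. \tag{1}$$

**Lemma IV.1.** The instance has $\tau=mk+3c$, and the following hold.

(a) The cores of the $y$-vertices and of $V(G_0)$ form a minimum FVS $Y$.

(b) If $\varphi$ is satisfiable, the cores of the $p$-vertices and of some $3c$ vertices of $G$ form a minimum FVS $X$.

(c) If $\varphi$ is unsatisfiable, every FVS of size at most $\tau+r$ meets every $y$-gadget.

*Proof.* A cycle of $D$ passes through the core and the carriers of each gadget that it visits, so the cycles of $D$ correspond to those of $H$. The cores of an FVS of $H$ thus form an FVS of $D$. Conversely, the gadgets met by an FVS of $D$ form an FVS of $H$. It suffices to argue in $H$.

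An FVS must meet the $mk$ disjoint triangles $p_{t,j}y_{t,j}q_{t,j}$ and contain a vertex cover of $G$. So $\tau\ge mk+3c$.

Deleting the $y$-vertices and $V(G_0)$ leaves only the arcs $q_{t,j}\to p_{t,j'}$ and $p_{t+1,j}\to q_{t,j'}$. These form no cycle, which proves (a).

If $\varphi$ is satisfiable, some minimum vertex cover of $G$ contains $I$. Deleting it and the $p$-vertices leaves only arcs from $y$-vertices to $q$-vertices. This proves (b).

An FVS of size at most $\tau+r$ omits an independent set of at least $c-r$ vertices of $G$. If $\varphi$ is unsatisfiable, this set contains some $z\in I$. The 2-cycles through $z$ then force every $y$-vertex into the FVS, which proves (c). ∎

### B. Travel under the Two Kinds of FVS

**Lemma IV.2.** If $\varphi$ is satisfiable, then $T(X)\le2\Gamma m(k+12)$.

*Proof.* Store all of $X$ at the beginning and fetch it at the end. Only the $3c$ cores at $B$ contribute ideal length, and they contribute $12c$.

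In between, perform $m+2N+2$ *rounds*. A round traverses each lane from $A$ to $B$ and back, and has length at most $2k+4$. Whenever the end-effector is at a hub, it repeatedly moves any unmoved direct hub object there whose goal is free. This adds no ideal length.

Number the carriers of each gadget $1,\dots,N$ in reverse path order. Carry carrier $i$ across its edge in round $\theta+i$, where the offset $\theta$ is given below.

| Gadget | $q_{m,j}$ | $q_{t,j}$, $t<m$ | $p_{t,j}$, $t>1$ | $p_{1,j}$ |
|---|---|---|---|---|
| $\theta$ | $0$ | $t$ | $t+N+1$ | $m+N+2$ |

No two carriers use the same directed edge in the same round. It remains to check that each goal is free when needed. A carrier $i>1$ waits only for carrier $i-1$, which moved one round earlier.

The first carrier of a $q$-gadget waits for a hub object at $A$. Direct hub objects at $A$ wait only for other hub objects at $A$. Since $D-X$ is acyclic, all of them move before round 1.

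The first carrier of $p_{t,j}$ waits for a hub object at $B$. For $t>1$, the carriers reachable from that object in $D-X$ lie in $q$-gadgets with first index $t-1$, $t$ or $m$. They have all moved by round $t+N$. The hub object therefore moves by round $t+N+1$, and the carrier is due in round $t+N+2$. For $t=1$ the same argument applies, since all $q$-carriers have moved by round $m-1+N$. It also shows that every direct hub object at $B$ has moved by round $m+N$.

The ideal length is at most
$$(m+2N+2)(2k+4)+12c\le 2mk+4m+18kN+12c\le2m(k+11).$$
The claim follows from (1). ∎

Call lane $j$ *clean* in a plan if none of the gadgets $p_{t,j}$ and $q_{t,j}$, $1\le t\le m$, contains a buffered object.

**Lemma IV.3.** Suppose that a plan has $\kappa\ge1$ clean lanes, and that $\mu$ of the $y$-gadgets contain exactly one buffered object. Then its ideal length is at least $2m(4\kappa-3)+4\mu$.

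*Proof.* Let $P_t$ and $Q_t$ be the sets of carriers of the gadgets $p_{t,j}$ and $q_{t,j}$, respectively, over all clean lanes $j$. By Observation III.1, these sets are moved in disjoint time intervals, called *phases*, in the order
$$P_1,\ Q_1,\ P_2,\ Q_2,\ \dots,\ P_m,\ Q_m .$$

*Each phase has length at least $4\kappa-3$.* Consider $P_t$; the argument for $Q_t$ is its mirror image. List its $\kappa N$ carriers in the order in which they move. Call a consecutive pair a *switch* if its two carriers lie in different lanes.

At most $k$ of these carriers are released at a hub. Every switch that begins elsewhere requires a vertical displacement of at least $1/k^2$. If there are at least $4k^3+k$ switches, the phase therefore has length at least $4k$.

Otherwise, at least $\kappa N-4k^3-k\ge(\kappa-\tfrac12)N$ consecutive pairs lie within a lane. The order within a lane is forced. After a release at abscissa $i/N$, the next carrier is picked up at abscissa $(i-2)/N$. These pairs require a total leftward motion of at least $2\kappa-1$. The net horizontal displacement over the phase has magnitude at most 1, so the rightward motion is at least $2\kappa-2$. Together these give $4\kappa-3$.

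*The motion outside the phases has length at least $4\mu$.* Let $f$ be the only buffered object in the gadget of a $y$-vertex $y$. For any clean lanes $j,j'$, the graph $H$ contains the cycle
$$p_{1,j}\to y\to q_{m,j'}\to p_{m,j}\to q_{m-1,j}\to\cdots\to q_{1,j}\to p_{1,j}.$$
The corresponding cycle of $D$ must contain a buffered object, and $f$ is the only candidate. Applying Observation III.1 along these cycles shows that $f$ is stored before phase $P_1$ and fetched after phase $Q_m$.

Before the first phase, the end-effector starts at $A$ and makes at least $\mu$ loaded trips from $B$ to $A$. This costs at least $2\mu$. After the last phase, it makes at least $\mu$ loaded trips from $A$ to $B$ and ends at $A$. This costs another $2\mu$. ∎

**Lemma IV.4.** If an FVS $F$ meets every $y$-gadget and $|F|\le\tau+r$, then $T(F)\ge12\Gamma m(k-r-1)$.

*Proof.* The set $F$ has at least $3c$ objects in the gadgets of $G$ and one in each $y$-gadget. At most $r$ objects remain. Hence $\kappa\ge k-r$ and $\mu\ge mk-r\ge m(k-r)$. Lemma IV.3 gives ideal length at least $12m(k-r)-6m$, and (1) finishes the proof. ∎

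### C. The Factor 6 and Its NP-Hardness

**Theorem IV.1.** For every $\varepsilon>0$, there is an instance with congruent discs and one rack that has a minimum FVS $Y$ with $T(Y)>(6-\varepsilon)T^*$.

*Proof.* Take $r=0$ and a satisfiable $\varphi$. Lemmas IV.1, IV.2 and IV.4 give
$$\frac{T(Y)}{T^*}\ge\frac{6(k-1)}{k+12},$$
which tends to 6 as $k$ grows. ∎

**Theorem IV.2.** Fix $\varepsilon>0$ and an integer $r\ge0$. Given an instance with congruent discs and one rack, together with a minimum FVS, it is NP-hard to find a plan with at most $n+\tau+r$ actions and travel at most $(6-\varepsilon)T^*$.

*Proof.* Fix $k$ with $6(k-r-1)/(k+12)>6-\varepsilon$. The instance and the set $Y$ of Lemma IV.1(a) are computable from $\varphi$ in polynomial time. Let $F$ be the buffered set of a plan as in the statement.

If $\varphi$ is unsatisfiable, then $F$ meets every $y$-gadget, by Lemma IV.1(c). If $\varphi$ is satisfiable, then Lemmas IV.2 and IV.4 show that $F$ misses some $y$-gadget. Inspecting $F$ therefore decides satisfiability. ∎

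**Remark 2.** In these instances each pose overlaps at most two others. Both theorems also hold with the single-object buffers of [1]. Replace the rack by buffers at $(-1,0),\dots,(-n,0)$. They are all within $9n$ of the origin, so (1) is unchanged.

## V. TORO with a Given FVS: Upper Bounds

The upper bound has two parts. The first shows that no minimum FVS is much farther from the racks than another. The second builds a short tour for any FVS.

Put $\ell_v=|s_v-g_v|$ and $L=\sum_v\ell_v$. The *detour* of $v$ is
$$e_v=\min_{\text{racks }\beta}\bigl(|s_v-\beta|+|\beta-g_v|\bigr)-\ell_v\ \ge0 .$$
Let $\beta_v$ be a rack attaining the minimum, and write $e(F)=\sum_{v\in F}e_v$.

### A. Exchanging Minimum Feedback Vertex Sets

Menger's theorem states that the largest number of vertex-disjoint directed paths from a set $X$ to a set $Y$ equals the least size of a vertex set meeting all such paths. One-vertex paths are allowed.

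**Lemma V.1.** If $X$ and $Y$ are minimum FVSs, then $D$ has $\tau$ vertex-disjoint paths from $X$ to $Y$.

*Proof.* Every cycle meets both sets, so it contains a path from $X$ to $Y$. A set meeting all such paths is therefore an FVS and has at least $\tau$ vertices. ∎

**Lemma V.2.** If $X$ and $Y$ are minimum FVSs, then $e(Y)\le e(X)+L+2\alpha(n-\tau)$.

*Proof.* Let $\delta(z)$ be the distance from a point $z$ to the nearest rack. The triangle inequality gives $e_v\le2\delta(s_v)$ and $e_v\le2\delta(g_v)$. Hence
$$e_v\le\delta(s_v)+\delta(g_v)\le e_v+\ell_v. \tag{2}$$
Put $\Delta_v=\delta(g_v)-\delta(s_v)$, so that $|\Delta_v|\le\ell_v$.

By Lemma V.1, there is a family of $\tau$ disjoint paths from $X$ to $Y$, and another from $Y$ to $X$. In each family every member of $X\cup Y$ is an endpoint, and the members of $X\cap Y$ are one-vertex paths. Each family has at most $n-\tau$ arcs.

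For $y\in Y\setminus X$, let its path in the first family start at $x$ and have $d$ arcs. Let its path in the second family end at $x'$ and have $d'$ arcs. Since $\delta$ is 1-Lipschitz,
$$\delta(s_y)\le\delta(g_x)+\alpha d+\sum_v\max(\Delta_v,0),$$
$$\delta(g_y)\le\delta(s_{x'})+\alpha d'+\sum_v\max(-\Delta_v,0),$$
where each sum is over the interior of the respective path.

Add these inequalities over $y\in Y\setminus X$. Both $x$ and $x'$ range once over $X\setminus Y$. An object outside $X\cup Y$ contributes at most $|\Delta_v|$, even if it belongs to both families. By (2),
$$e(Y\setminus X)\le\sum_{x\in X\setminus Y}(e_x+\ell_x)+\sum_{v\notin X\cup Y}\ell_v+2\alpha(n-\tau).$$
Adding $e(X\cap Y)$ to both sides proves the lemma. ∎

### B. Algorithmic Solution

A *skeleton* has three components:

- A *body* for each object $v$. This is the segment $s_vg_v$, or a two-segment path from $s_v$ through a rack to $g_v$. Its vertices are the *ports* of $v$.
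- A spanning tree on the objects. Each edge, or *link*, is a segment between ports of its two objects.
- A *root segment* from $h$ to a port of some object.

Let $\lambda_v$ be the length of the body of $v$, and put $\lambda=\sum_v\lambda_v$. Let $W$ be the length of the root segment plus the sum of $\max(1,\text{length})$ over the links.

Given an FVS $Y$, let $D'$ be $D$ without the arcs entering $Y$. It is acyclic. An object is *new* before its Visit begins, and *open* from then until it reaches its goal. A new object is *safe* if it has no path in $D'$ to an open object.

To *try* an object $u$ along a segment ending at one of its ports, check whether $u$ is new and safe. If it is, traverse the segment, run Visit for $u$ from that port, and traverse the segment back. Otherwise do nothing.

Storing $y$ is a round trip from $s_y$ to $\beta_y$. Fetching it is a round trip from $g_y$ to $\beta_y$. The whole tour consists of trying the object at the end of the root segment.

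> **Algorithm 1: Visit$(v,\pi)$**, where $\pi$ is a port of $v$.
>
> 1. If $v\notin Y$, walk along the body from $\pi$ to $g_v$. If $v\in Y$, walk along the body from $\pi$ to $s_v$, store $v$ if it is still there, and go straight to $g_v$.
> 2. Consider each $w$ for which $v$ waits. If $w\notin Y$, try $w$ along $g_vs_w$. If $w\in Y$ is still at its start, go to $s_w$, store $w$, and return to $g_v$.
> 3. If $v\in Y$, fetch $v$. Otherwise go to $s_v$, carry $v$ to $g_v$, and return to $s_v$, all in straight lines.
> 4. If $v\notin Y$, try each $u$ that waits for $v$, along $s_vg_u$.
> 5. Walk along the body back to $\pi$.
>
> The body walks in steps 1 and 5 together pass every port of $v$. At each port, try the object at the other end of each link attached there, along that link.

**Lemma V.3.** For every skeleton and every FVS $Y$, Algorithm 1 produces in polynomial time a plan with buffered set $Y$ and travel at most
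$$3L+\lambda+2e(Y)+2\alpha(W+|Y|).$$

*Proof.* Each object is visited at most once, so the procedure ends in polynomial time.

*Every action is legal.* While control is in Visit for $v$, the other open objects are exactly those that were open when this call began. Since $v$ was safe, it has no path to any of them. Suppose that $v$ waits for $w\notin Y$. Then $w$ is not one of those objects and has no path to one. It also has no path to $v$, because $D'$ is acyclic. So $w$ is already at its goal, or it is new and safe. After step 2, every object for which $v$ waits has thus left its start.

*Every object is visited.* Suppose that the set $U$ of unvisited objects is nonempty at the end. Some link joins $U$ to a visited object, so some member of $U$ was tried. Consider the last such attempt. It failed because that member had a path in $D'$ to an object $o$ that was open at the time.

This path contains an arc $u\to w$ with $u\in U$ and $w\notin U$. All objects on the path from $w$ onward have incoming arcs in $D'$, so they are direct. Hence $w$ reaches its goal no earlier than $o$ does, and therefore after the attempt under consideration. Step 4 for $w$ then tries $u$, which contradicts the choice of the last attempt.

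*The length is as claimed.* Apart from recursive calls and their connecting segments, a direct object accounts for $\lambda_v+3\ell_v$. A buffered object accounts for $\lambda_v+\ell_v$ of walking and $2(\ell_v+e_v)$ of rack trips. It also accounts for at most $2\alpha$ if it is stored in step 2. These terms sum to at most $3L+\lambda+2e(Y)+2\alpha|Y|$.

Each of the $n-1$ calls after the first uses either a link not used before or a segment of length at most $\alpha$. The calls of the second kind are as numerous as the unused links, and each link contributes at least 1 to $W$. The root segment and all connecting segments, traversed twice, therefore cost at most $2\alpha W$. Straightening the empty moves does not increase the length. ∎

**Lemma V.4.** Let a grasp-optimal plan buffer $X$, and let it travel a distance $\Lambda$ while loaded and $E$ while empty. Then:

(a) $\Lambda\ge L+e(X)$.

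(b) Some skeleton has $\lambda\le\Lambda$ and $W\le E$, with each rack a port of at most one body.

(c) If $\tau\ge1$, then $E\ge n$.

*Proof.* Part (a) follows from the definition of $e_v$.

For (b), route through each used rack the body of the first object stored there. Make all other bodies straight. Then $\lambda\le\Lambda$.

Consider the $n$ empty moves that end at start poses. The first leaves $h$ and serves as the root segment. Each of the others begins at a goal just filled or at a rack already used. In either case it begins at a port of an object picked up earlier, so these $n-1$ moves form a spanning tree. Each has length at least 1. For a rack this holds by assumption. For a goal it holds because the two objects are on the table simultaneously. Thus $W\le E$.

For (c), suppose that every fetch immediately follows a store. There are $\tau$ of each, so the first store is immediately followed by a fetch, necessarily of the same object. Merging these two actions would save a grasp. Some fetch must therefore follow a release at a goal. The empty move between them has length at least 1 and is not one of the $n-1$ links. ∎

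**Theorem V.1.** Consider objects of aspect ratio at most $\alpha$, any set of racks, and any minimum FVS $Y$. Then
$$T(Y)\le6\alpha\,T^*.$$
If $Y$ has the least total detour among minimum FVSs, then $T(Y)\le4\alpha\,T^*$. For a fixed number of racks, a plan that buffers $Y$ and meets the applicable bound can be computed from $Y$ in polynomial time.

*Proof.* Take a grasp-optimal plan with $\Lambda+E=T^*$, and let $X$ be its buffered set. Lemmas V.3 and V.4 give a plan for $Y$ with travel at most
$$3L+\Lambda+2e(Y)+2\alpha(E+\tau). \tag{3}$$

Suppose that $e(Y)\le e(X)$, which includes the case $\tau=0$. Then $3L+2e(Y)\le3\Lambda$. Since $\tau\le E$, expression (3) is at most $4\Lambda+4\alpha E\le4\alpha T^*$.

In general, for $\tau\ge1$, Lemmas V.2 and V.4(a) give $e(Y)\le\Lambda+2\alpha(n-\tau)$. Expression (3) is then at most
$$6\Lambda+2\alpha E+4\alpha n\le6\Lambda+6\alpha E\le6\alpha T^*.$$

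For the computation, enumerate the choices of at most one body to be routed through each rack. With $b$ racks there are at most $(n+1)^b$ choices. For each choice, $W$ is minimized by the shortest root segment and a minimum spanning tree. Run Algorithm 1 on every resulting skeleton and keep the shortest plan. One choice has the bodies of Lemma V.4(b), so the output satisfies (3). ∎

Setting $\alpha=1$ matches Theorems IV.1 and IV.2. The second constant is also exact.

**Theorem V.2.** For every $\varepsilon>0$, there is an instance with congruent discs and two racks in which every minimum FVS $Y$ of least total detour has $T(Y)>(4-\varepsilon)T^*$.

*Proof.* See Appendix A. ∎

**Remark 3.** A minimum FVS of least detour is a minimum-weight FVS for the weights $M+e_v$, where $M>\sum_ve_v$. The improvement from 6 to 4 thus needs only a change of objective in the cycle-enumeration integer program of [1]. This is consistent with Theorem IV.2, because the weighted problem is itself NP-hard.

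**Remark 4.** Some restriction on both the shapes and the buffers is necessary. Appendix B gives ratio $\Omega(\alpha)$ for congruent rectangles with one rack. It also gives an unbounded ratio for congruent discs with four freely placed single-object buffers.

## VI. Conclusion

For closed tours with congruent discs and racks, committing to one minimum FVS costs a factor of exactly 6 in the worst case. Unless P = NP, no polynomial-time second stage can improve on this factor for an arbitrary supplied set. A better guarantee must come from the choice of the set, and weighting objects by their detours gives exactly 4.

Two questions remain. The first is the exact ratio for $\alpha>1$, which is determined here only up to a constant factor. The second is whether some other efficiently computable vertex weights give a ratio below 4 for discs.

## Appendix A: Proof of Theorem V.2

Use the construction of Section IV without $G$, so that $c=0$, $m=kN$ and $\tau=mk$. The $p$-cores form a minimum FVS $X$, and the $y$-cores form another.

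Replace the rack by two racks, at the scaled sites $A'=(-1/k,0)$ and $B'=(1+1/k,0)$. Move the start and goal of each $y$-core to site $B'$. Move with them the two poses that overlap them, namely the goal of the last entry and the start of the first exit. The graph $D$ and estimate (1) are unchanged.

By (2), each $y$-core has detour at most $18n$. The two sites of an object in a $p$- or $q$-gadget are at least $1/k$ from both racks and at most $1/k+1/N$ from each other. Its detour is therefore at least
$$\Gamma/(2k)-36n=36n(n/k-1)>18nmk,$$
where the last step uses $n\ge2mkN$.

Every minimum FVS of least detour thus leaves all $k$ lanes clean. The bound on the phases in Lemma IV.3 does not involve the racks or the $y$-gadgets. It gives ideal length at least $2m(4k-3)$.

For $X$, use the plan of Lemma IV.2. Storing and fetching a $p$-core now costs $4/k$. Each of the three altered objects in a $y$-gadget is moved by a round trip of length $2/k$ from $B$. These changes add $10m$, so the ideal length is at most $2m(k+16)$. By (1), the ratio is at least $4-O(1/k)$. ∎

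## Appendix B: Necessity of the Assumptions

**Elongated objects.** Take an integer $w\ge2$ and axis-parallel $w\times1$ rectangles, so that $\alpha=\sqrt{w^2+1}$. Put the rack and the rest position at the origin. For $1\le t,i\le w$, let $u_{t,i}$ start at $(iw,2t)$ and let $v_{t,i}$ start at $(iw,2t+1)$. The goals are as follows.

| Object | Goal |
|---|---|
| $u_{t,i}$, $i<w$ | $(iw+\frac12,\ 2t)$ |
| $u_{t,w}$ | $((w+1)w-\frac12,\ 2t+1)$ |
| $v_{t,i}$, $i>1$ | $(iw-\frac12,\ 2t+1)$ |
| $v_{t,1}$ | $(\frac12,\ 2t)$ |

The dependency graph consists of the $w$ disjoint cycles
$$u_{t,1}\to\cdots\to u_{t,w}\to v_{t,w}\to\cdots\to v_{t,1}\to u_{t,1}.$$

Buffering the objects $u_{t,w}$ costs at least $w^3$. Now buffer the objects $u_{t,1}$ instead, and move the rest in groups, in the order $v_{\cdot,1},\dots,v_{\cdot,w},u_{\cdot,w},\dots,u_{\cdot,2}$. The rack trips and the two groups that change rows cost $O(w^2)$. Every other group, and every transition between groups, costs $O(w)$. Hence $T^*=O(w^2)$, and the ratio is $\Omega(w)=\Omega(\alpha)$.

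**Scattered single-object buffers.** Use the discs of Section IV without $G$, with $k=1$ and $m=4$, and omit the lane index. Place three buffers near the origin and a fourth at distance $R$ from it.

If the four $y$-cores are buffered, the proof of Lemma IV.3 shows that all are stored before any is fetched. The fourth buffer is needed, so the travel is at least $R$.

If the four $p$-cores are buffered, three buffers suffice. Store the cores of $p_1$, $p_2$ and $p_4$. Every path from the core of $p_2$ to the core of $p_3$ passes through the core of $p_1$ or $p_4$. The goal of the core of $p_2$ can therefore be cleared by direct moves. Fetch that core, store the core of $p_3$ in its place, and finish. This travel does not depend on $R$, so the ratio is unbounded.
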